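\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Learning a mixture of ellipsoidal densities:\\ a computational threshold at thickness $1/d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mixture model of Brazey, Godichon-Baggioni and Portier, in which points of $\R^d$ lie around $K$ ellipsoids with relative thickness $\sigma$. The semi-axes are assumed bounded above and below. The centers are arbitrary and no separation is required. For $\sigma=O(1/d)$, we recover all ellipsoids whose weight exceeds a fixed level, with an error proportional to $\sigma$. The running time is polynomial in $d$ and $\log(1/\sigma)$, with a degree independent of $K$ and a constant factor that grows very fast with $K$. For a known common thickness $\sigma=d^{-\beta}$ and weights bounded below, we show that $\beta=1$ is a threshold for density estimation to fixed accuracy. If $\beta\ge1$, one power of $d$ suffices for every fixed $K$. If $\beta<1$, statistical query algorithms need a power that tends to infinity with $K$.
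\end{abstract}

\noindent\textbf{Keywords:} Ellipsoidal mixture model; Ellipsoid fitting; Method of moments; Statistical queries.

\section{Introduction}

Point clouds are often summarized by a few simple surfaces, such as ellipsoids. One ellipsoid can be fitted by least squares. With several, it is not known which point belongs to which surface, and the usual methods become expensive when the dimension $d$ or the number $K$ of surfaces grows. RANSAC \cite{FB} has to draw $d(d+3)/2$ points from the same ellipsoid. The algebraic method of \cite{VMS}, transposed to quadrics, fits a polynomial with of order $d^{2K}$ coefficients. The recent method of \cite{DW} uses tangents in addition to points.

Brazey, Godichon-Baggioni and Portier \cite{BGP} gave this problem a statistical form. They consider mixtures of densities proportional to
\begin{equation}\label{density}
\exp\Bigl(-\frac1{2\sigma^2}\bigl(\sqrt{(x-\mu)^T\Sigma^{-1}(x-\mu)}-1\bigr)^2\Bigr),
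\end{equation}
which we call \emph{shells} of thickness $\sigma$. Their convergence theorem concerns moment estimators for one shell. Mixtures are fitted by an EM-type algorithm started from $K$-means, which is assessed by experiments. This leaves open whether intersecting or nested shells can always be recovered without a good starting point, and at what cost.

The Gaussian case suggests a high cost. Mixtures of $K$ Gaussians with unknown means and covariances can be learned in polynomial time for fixed $K$ \cite{BS,MV,BDJ}, but the exponent of $d$ grows with $K$. This is also true of the recent bounds of Chen and Kalavasis \cite{CK} for well-conditioned covariances. For statistical query algorithms, a growing exponent is unavoidable \cite{DKS}. The closest positive result that we know is due to Anderson, Bafna, Buhai, Kothari and Steurer \cite{ABBKS}. They obtain a universal exponent for arbitrary covariances, provided that the Gaussians are centered and well separated.

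In this work, we show that thin shells escape this obstruction, and we find the thickness at which it appears. We assume throughout that the eigenvalues of the shape matrices lie in a fixed interval $[1/\kappa,\kappa]$. Nothing is assumed about the centers or the distances between components.

Our first result concerns $\sigma=O(1/d)$, the range in which \eqref{density} places the points within $O(\sigma)$ of the surface. Given a bound $\sigma$ on the thicknesses, we recover all ellipsoids of weight at least a fixed $\alpha$, with error $O(\sigma d)$ in the distance \eqref{dist}. The cost is polynomial in $d$ and $\log(1/\sigma)$, with a universal degree, and a small fixed fraction of outliers is allowed. If the thicknesses are comparable to $\sigma$, the density is estimated to any fixed accuracy at a cost of the same form. Our second result is that the exponent in $\sigma\approx d^{-1}$ is sharp. For a known common thickness, weights bounded below and no outliers, a universal degree persists up to $\sigma=d^{-1+o(1)}$. For $\sigma=d^{-\beta}$ with $\beta<1$, statistical query algorithms need a degree at least of order $\sqrt K$. The constants in our upper bounds are iterated exponentials, so these are results on complexity and do not provide a practical replacement for EM.

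The algorithm rests on one observation. After a random change of radius, a point of a thin shell is close to a Gaussian vector, and its original squared radius is close to twice a log-likelihood ratio of that vector, up to independent noise. One weight, computed from the radius, therefore turns all nearby components into the \emph{same} standard Gaussian. What remains is a mixture of quadratic regressions.

The other ingredients have precedents. Crude lists of covariances are the starting point of \cite{CKS,CK}. For mixtures of linear regressions, moments weighted by the squared response are used in \cite{YCS}, and candidates are refined scale by scale in \cite{DK,CQW}. Sums of squares of quadratic forms are extracted from fourth moments in \cite{BDJ,ABBKS}, and Lemma \ref{sos} is a spectral variant of that idea. Our lower bound follows the parallel pancakes of \cite{DKS} and the harmonic analysis of \cite{JKMS}. Its additional difficulty is that moments must match conditionally on the radius.

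Section \ref{model} presents the model, Section \ref{estimation} the estimators and Section \ref{thick} the lower bound. All proofs are in the Appendix.

\section{The ellipsoidal mixture model}\label{model}

\subsection{The ellipsoidal density}

Let $d\ge2$. As shown in \cite{BGP}, \eqref{density} is the law of $\mu+W\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere and $W>0$ is independent of $U$, with density proportional to $t^{d-1}e^{-(t-1)^2/2\sigma^2}$. We allow $\sigma=0$, which means $W=1$. It is convenient to multiply the data by $\sqrt d$. With $m=\sqrt d\,\mu$ and $\theta=(m,\Sigma)$, we write
\[
X=m+\sqrt d\,W\,\Sigma^{1/2}U,\qquad Q_\theta(x)=(x-m)^T\Sigma^{-1}(x-m),\qquad \xi=Q_\theta(X)-d=d(W^2-1).
\]
We use $|\cdot|$ for Euclidean norms of vectors and tensors, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for $L^p$ norms of random variables.

\begin{lem}\label{radial}
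Let $\sigma>0$ and $\zeta=(W-1)/\sigma$. Then $|\zeta|$ is stochastically smaller than $\sigma d+|N|$, where $N$ is standard normal. Moreover, $\Pp(W\le w)\le w$ for $0\le w\le1$.
\end{lem}

\begin{rem}
The mode $\zeta_0$ of $\zeta$ solves $\zeta_0(1+\sigma\zeta_0)=\sigma(d-1)$. For $\sigma\le1$, the points therefore stay within $O(\sigma)$ of the surface exactly when $\sigma d$ is bounded. When $\sigma\to\infty$, a rescaled shell tends to a Gaussian.
\end{rem}

Let $\Theta(\kappa)$ be the set of pairs $(m,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. We compare centers, shapes and volumes through the distance
\begin{equation}\label{dist}
D(\theta,\theta')=|m-m'|+\|\Sigma-\Sigma'\|_F+|\log\det\Sigma-\log\det\Sigma'|.
\end{equation}
To work \emph{in the frame of} a candidate $\wh\theta\in\Theta(\kappa)$ is to apply $x\mapsto\wh\Sigma^{-1/2}(x-\wh m)$. This sends $\wh\theta$ to $(0,I)$, preserves thicknesses and changes $D$ by a factor at most $\kappa$. The \emph{residual} of $X$ is $y=Q_{\wh\theta}(X)-d$.

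\begin{lem}\label{window}
Fix $\kappa,L\ge1$. Let $\theta,\wh\theta\in\Theta(\kappa)$, $0<\delta\le1$ and $\sigma d\le L\delta$.

(i) For every $B$ there is $C$ such that $D(\theta,\wh\theta)\le B\delta$ implies $\|y\|_2\le C\delta$.

(ii) For all $T,\eta>0$ there is $R$ such that $D(\theta,\wh\theta)>R\delta$ implies $\Pp(|y|\le T\delta)\le\eta$.

\noindent The constants $C$ and $R$ do not depend on $d,\delta,\sigma,\theta,\wh\theta$.
\end{lem}

Both lemmas are proved in Appendix \ref{proofs2}. We now describe the link with Gaussian vectors, in the frame of $\wh\theta$. Let $\rho>0$ be independent of $(W,U)$, with $\rho^2$ chi-square with $d$ degrees of freedom, and set
\[
G=\frac{\rho}{\sqrt d}X,\qquad X'=m+\rho\,\Sigma^{1/2}U,\qquad q(x)=|x|^2-Q_\theta(x).
\]
The vector $X'$ has law $\mathcal N(m,\Sigma)$ and is independent of $\xi$, and $y=q(X)+\xi$. The pair $(G,y)$ can be computed from $X$. For a thin shell near $\wh\theta$ and large $d$, it is close to $(X',y')$, where $y'=q(X')+\xi$. Let $g$ be a standard Gaussian vector independent of $\xi$. The density of $X'$ with respect to the law of $g$ is $(\det\Sigma)^{-1/2}e^{q/2}$. Hence, for every $\varphi$ for which one side is defined,
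\begin{equation}\label{key}
\E\bigl[e^{-y'/2}\varphi(X',y')\bigr]=(\det\Sigma)^{-1/2}\,\E\bigl[e^{-\xi/2}\varphi(g,q(g)+\xi)\bigr].
\end{equation}
The weight on the left does not require knowing $\theta$. The right side describes a regression on a standard Gaussian design, with regression function $q$.

\subsection{The finite mixture model}

Let $\M(K,\kappa)$ be the set of mixtures $P=\sum_k\pi_kP_k$ of at most $K$ shells, with parameters $\theta_k\in\Theta(\kappa)$ and thicknesses $\sigma_k$. A component is \emph{heavy} if $\pi_k\ge\alpha$. Observations are \emph{$\eta_0$-contaminated} if they are i.i.d.\ from a law within total variation distance $\eta_0$ of $P$.

We count operations on real numbers. Elementary functions, one-dimensional integrals and one-dimensional random draws have unit cost, and spectral decompositions have polynomial cost. The symbol $c_0$ denotes a universal exponent. Other constants may depend on $K,\kappa,L,\alpha$ and on the fixed quantities in each statement. They never depend on $d$, $\delta$ or the mixture.

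\section{Parameter estimation}\label{estimation}

In Sections \ref{direct} and \ref{iterative}, we fix $K,\kappa,L\ge1$ and $0<\alpha<1$. We suppose that $P\in\M(K,\kappa)$, that $0<\delta\le1$ is given, and that $\sigma_kd\le L\delta$ for all $k$. The observations are $\eta_0$-contaminated, where $\eta_0>0$ is a sufficiently small constant.

\subsection{Direct estimation of the parameters}\label{direct}

The first two moments give each heavy component up to a bounded error.

\begin{lem}\label{start}
There are constants $B_0\ge1$ and $\kappa_1\ge2\kappa$ such that, from $Cd^2$ observations and in $Cd^{c_0}$ operations, one can compute at most $Cd$ elements of $\Theta(\kappa_1)$ with the following property. With probability $0.99$, every heavy $\theta_k$ is within distance $B_0$ of one of them.
\end{lem}

The proof is in Appendix \ref{proofstart}.

\subsection{Iterative estimation of the parameters}\label{iterative}

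We now improve a candidate $\wh\theta\in\Theta(\kappa_1)$, working in its frame. Let $H_j$ be the Hermite tensor of order $j$, so that $\E[F(g)H_j(g)]=\E[\nabla^jF(g)]$ for polynomials $F$, and let $H=(H_2,H_4)$. With $\chi(u)=\min\{1,(2-|u|)_+\}$ and $T\ge1$, we consider the statistic
\[
V=f_T(y/\delta)\,H(G),\qquad f_T(u)=u^2e^{-\delta u/2}\chi(u/T).
\]
Its mean will be expressed through polynomials of the form
\begin{equation}\label{quadratic}
p(x)=x^TAx-\tr A+b^Tx+c,\qquad A=A^T.
\end{equation}

\begin{lem}\label{moments}
Fix $R$. Let $X$ come from a component whose parameter in this frame satisfies $D(\theta,(0,I))\le R\delta$. Put $A=(I-\Sigma^{-1})/\delta$ and $b=2\Sigma^{-1}m/\delta$. There are $c\in\R$ and $\omega\in[1/C,C]$ such that $\|A\|_F+|b|+|c|\le C$ and
\[
\bigl|\E V-\omega\,\E[p(g)^2H(g)]\bigr|\le\frac CT+\frac{C_T}{\sqrt d},\qquad \E[VV^T]\preceq C_TI .
\]
Here $C$ does not depend on $T$.
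\end{lem}

Nearby components thus contribute squares with positive coefficients, and these cannot cancel.

\begin{lem}\label{sos}
For all $K$, $B\ge1$ and $\eps>0$, there are $\eta>0$ and $C$ with the following property. Let $p_1,\dots,p_K$ have the form \eqref{quadratic}, with $\|A_k\|_F+|b_k|+|c_k|\le B$, and let $0\le w_k\le B$. From any approximation within $\eta$ of $\sum_kw_k\E[p_k(g)^2H(g)]$, one can compute in $Cd^{c_0}$ operations at most $C$ pairs such that every $(A_k,b_k)$ with $w_k\ge1/B$ is within $\eps$ of one of them.
\end{lem}

By Lemma \ref{window}, distant components rarely give $V\ne0$, so they can be treated as outliers. This leads to a refinement step, which we follow with a pruning step to keep the list short.

\begin{lem}\label{refine}
Fix $B\ge1$ and $\eps>0$. Given $\wh\theta\in\Theta(\kappa_1)$ and $n=C(d^4\log d+\log(1/\nu))$ observations, one can compute in $Cn^{c_0}$ operations at most $C$ elements of $\Theta(\kappa_1)$. With probability $1-\nu$, every heavy $\theta_k$ within $B\delta$ of $\wh\theta$ is within $\eps\delta$ of one of them.
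\end{lem}

\begin{lem}\label{prune}
For every $B\ge1$ there is $B_1$ with the following property. Suppose that every heavy $\theta_k$ is within $B\delta$ of a given list of $N$ elements of $\Theta(\kappa_1)$. Using the residuals of $C\log(2N/\nu)$ observations, one can select at most $K$ of these elements. With probability $1-\nu$, every heavy $\theta_k$ is within $B_1\delta$ of a selected element, and every selected element is within $B_1\delta$ of some $\theta_k$.
\end{lem}

These four lemmas are proved in Appendix \ref{proofiter}.

\subsection{Estimation of the mixture model}

The algorithm starts from the list of Lemma \ref{start}. It then alternates pruning and refinement, halving the scale at each round.

\begin{thm}\label{surfaces}
Fix $K,\kappa,L\ge1$ and $0<\alpha<1$. There are $C,\eta_0>0$ and an algorithm with the following property. Let $d\ge2$, $0<\delta\le1$ and $t=1+\log(1/\delta)$, and let $P\in\M(K,\kappa)$ satisfy $0\le\sigma_k\le L\delta/d$ for all $k$. Given $\delta$ and $Ct^2d^4\log d$ observations that are $\eta_0$-contaminated, the algorithm returns at most $K$ ellipsoids in $C(td)^{c_0}$ operations. With probability at least $0.95$, every $\theta_k$ with $\pi_k\ge\alpha$ is within $C\delta$ of a returned ellipsoid, and every returned ellipsoid is within $C\delta$ of some $\theta_k$.
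\end{thm}

If $\sigma_k\le\sigma\le L/d$, the choice $\delta=\sigma d/L$ gives an error $O(\sigma d)$. Without noise, $\delta$ is arbitrary and the convergence is geometric. One more refinement, followed by a selection among finitely many mixtures, gives the density.

\begin{thm}\label{densitythm}
Fix $K,\kappa,L\ge1$ and $\eps>0$. There are $C,\eta_0>0$ and an algorithm with the following property. Let $d\ge2$, $0<\sigma\le L/d$ and $t=1+\log(L/(\sigma d))$, and let $P\in\M(K,\kappa)$ satisfy $\sigma/\kappa\le\sigma_k\le\sigma$ for all $k$. Given $\sigma$ and $Ct^2d^4\log d$ observations that are $\eta_0$-contaminated, the algorithm returns a mixture of at most $K$ shells in $C(td)^{c_0}$ operations. With probability at least $0.9$, this mixture is within total variation distance $\eps$ of $P$.
\end{thm}

Both theorems are proved in Appendix \ref{proofthm}. When $\sigma d$ is large, the exponential weight is too variable. Replacing it by a polynomial makes the cost polynomial in $\sigma d$, under stronger assumptions on the mixture.

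\begin{thm}\label{moderate}
Fix $K,\kappa\ge1$ and $\alpha,\eps>0$. There are $C$ and an algorithm with the following property. Suppose that $C\le\sigma d\le d^{1/C}$, and let $P\in\M(K,\kappa)$ satisfy $\sigma_k=\sigma$ and $\pi_k\ge\alpha$ for all $k$. Given $\sigma$ and i.i.d.\ observations from $P$, the algorithm uses at most $(\sigma d)^Cd^{c_0}$ observations and operations. With probability at least $0.9$, it returns a mixture of at most $K$ shells within total variation distance $\eps$ of $P$.
\end{thm}

The proof is in Appendix \ref{proofmoderate}.

\section{The case of thicker shells}\label{thick}

A \emph{statistical query} algorithm \cite{Kearns} accesses $P$ by submitting functions $\varphi:\R^d\to[-1,1]$, chosen adaptively. Each answer is an arbitrary number within a tolerance $\tau$ of $\E_P\varphi$. This is the usual model for methods that use the data only through averages. An average of accuracy $\tau$ takes about $\tau^{-2}$ observations, so the \emph{cost} of $N$ queries is defined as $N/\tau^2$.

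\begin{thm}\label{lower}
For every integer $M\ge2$ there are $\alpha,\eps,C>0$ with the following property. Suppose that $\min(\sigma d,\sqrt d)\ge C$. Consider the mixtures $P\in\M(2M^2,3)$ with $\sigma_k=\sigma$ and $\pi_k\ge\alpha$ for all $k$. Any statistical query algorithm that estimates each of them within total variation distance $\eps$, with probability at least $2/3$, has cost at least
\[
C^{-1}\min(\sigma d,\sqrt d)^{2M}.
\]
\end{thm}

The estimate may be any probability law. The proof is in Appendix \ref{prooflower}. Using Theorem \ref{densitythm} when $\sigma d$ is below the constant of Theorem \ref{moderate}, and Theorem \ref{moderate} above it, we obtain the threshold.

\begin{cor}
Let $\sigma=d^{-\beta+o(1)}$ be known, where $\beta\in\R$ and $d\to\infty$. Consider the estimation, within total variation distance $\eps$, of mixtures in $\M(K,\kappa)$ with common thickness $\sigma$ and weights at least $\alpha$.

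(i) If $\beta\ge1$, then $d^{c_0+o(1)}$ observations and operations suffice, for all fixed $K,\kappa,\alpha,\eps$.

(ii) If $\beta<1$, $\kappa=3$ and $K=2M^2\ge8$, there are $\alpha,\eps>0$, depending only on $K$, for which statistical query algorithms have cost at least $d^{\min(1-\beta,1/2)\sqrt{2K}-o(1)}$.
\end{cor}

\section*{Conclusion}

Well-conditioned mixtures of thin shells can be fitted without separation or initialization, with an exponent of the dimension that is independent of the number of components. For statistical query algorithms, no such exponent exists once the thickness exceeds $1/d$ by a power of $d$.

We have not tried to optimize the constants, and our proofs give towers of exponentials whose height grows with $K$. It would be useful to find the true dependence on $K$ and $\eps$, and to treat surfaces that are only partly visible.

\appendix

\section{Proofs for thin shells}

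\subsection{Technical preliminaries}

\paragraph{Quadratic polynomials.} Let $A_0$ be the traceless part of a symmetric matrix $A$. The variable $dU^TAU+\sqrt d\,b^TU$ has mean $\tr A$, and
\begin{equation}\label{var}
\Var\bigl(dU^TAU+\sqrt d\,b^TU\bigr)=\frac{2d}{d+2}\|A_0\|_F^2+|b|^2 .
\end{equation}
Its $L^p$ norm is at most $C_p$ times its $L^2$ norm. This follows from Gaussian hypercontractivity applied to $g^TA_0g$ and $b^Tg$, with $g=\rho U$.

For matrices with spectrum in a fixed compact subset of $(0,\infty)$, Taylor's formula gives
\begin{equation}\label{logdet}
|\tr(\Sigma-I)-\log\det\Sigma|+|\tr(I-\Sigma^{-1})-\log\det\Sigma|\le C\|\Sigma-I\|_F^2 .
\end{equation}
We also use the following \emph{volume correction}. Suppose that $\|\widetilde\Sigma-\Sigma\|_F\le s$ and $|\ell-\log\det\Sigma|\le s$, with $s$ bounded. Then $|\ell-\log\det\widetilde\Sigma|\le Cs\sqrt d$. The multiple $e^u\widetilde\Sigma$ with log-determinant $\ell$ therefore has $|u|\le Cs/\sqrt d$, and $\|e^u\widetilde\Sigma-\Sigma\|_F\le Cs$.

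\paragraph{The Gaussian coupling.} Put $r=|m|+\|\Sigma-I\|_F$, and suppose that $\|W-1\|_p\le C_p/\sqrt d$ for all $p$. We have
\begin{align}
q(m+s\Sigma^{1/2}U)&=s^2U^T(\Sigma-I)U+2s\,m^T\Sigma^{1/2}U+|m|^2,\label{qform}\\
G-X'&=(\rho/\sqrt d-1)m+(W-1)(X'-m).\notag
\end{align}
Moreover $\|\sqrt dW-\rho\|_p\le C_p$ and $\|dW^2-\rho^2\|_p\le C_p\sqrt d$. Comparing $s=\sqrt dW$ with $s=\rho$ and using \eqref{var}, we get
\begin{equation}\label{coupling}
\|G-X'\|_p\le C_p\Bigl(\frac r{\sqrt d}+\sqrt d\,\|W-1\|_p\Bigr),\qquad
\|y-y'\|_p\le C_p\frac{r+|\tr(\Sigma-I)|}{\sqrt d}.
\end{equation}
Next, every polynomial $F$ of degree at most four, with values in a Euclidean space, satisfies
\begin{equation}\label{poly}
\|\nabla^jF(X')\|_p\le C_p(1+r)^4\|F(g)\|_2\qquad(0\le j\le4).
\end{equation}
Indeed, $\E e^{u^TX'-|u|^2/2}=e^{u^Tm+u^T(\Sigma-I)u/2}$ shows that $|\E H_j(X')|\le C(1+r)^j$. Hence $|\E F(X')|\le C(1+r)^4\|F(g)\|_2$. The same bound holds for $\E\nabla^jF(X')$, because $\|\nabla^jF(g)\|_2\le C\|F(g)\|_2$. Up to factors $\Sigma^{1/2}$, these means are the Hermite coefficients of $x\mapsto F(m+\Sigma^{1/2}x)$. This proves \eqref{poly} for $j=0$ and $p=2$. Hypercontractivity gives all $p$, and replacing $F$ by $\nabla^jF$ gives all $j$.

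\paragraph{Three known procedures.} The first two concern observations in $\R^N$, and run in time polynomial in the size of their input, with a universal degree.

\emph{List estimation} (\cite{CSV}, \cite[Theorem 1.2]{DKK}). Suppose that the sampling law contains, with weight at least $a>0$, a law with covariance at most $s^2I$. From $C_aN$ observations one obtains $C_a$ vectors, one of which is within $C_as$ of the mean of that law, with any prescribed constant probability.

\emph{Robust mean estimation} (\cite[Proposition 1.5]{DKP}). Suppose that the sampling law is within total variation distance $\eta$ of a law with covariance at most $s^2I$, where $\eta$ is below a universal constant. From $C_\eta(N\log N+\log(1/\nu))$ observations, the mean of the latter law is estimated within a universal multiple of $s\sqrt\eta$, with probability $1-\nu$.

\emph{Minimum distance selection} (\cite[Chapter 6]{DL}). Consider finitely many densities $f_i$, one of them within total variation distance $\eta$ of $P$. Given the probabilities of the sets $\{f_i>f_j\}$ under $P$ and under each candidate, all within $\eta$, one can select a candidate within a universal multiple of $\eta$ of $P$. We estimate these probabilities from observations and by simulation.

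\subsection{Proofs of Lemmas \ref{radial} and \ref{window}}\label{proofs2}

\begin{proof}[Proof of Lemma \ref{radial}]
Up to a constant, the log-density of $\zeta$ is $(d-1)\log(1+\sigma\zeta)-\zeta^2/2$. Its second derivative is at most $-1$, and its maximizer $\zeta_0$ lies in $[0,\sigma d]$. The ratio of this density to that of $\mathcal N(\zeta_0,1)$ therefore decreases away from $\zeta_0$ on each side. So $|\zeta-\zeta_0|$ is stochastically smaller than $|N|$. The second claim holds because the density of $W$ increases on $[0,1]$.
\end{proof}

Since $\xi=\sigma d(2\zeta+\sigma\zeta^2)$, it follows that, for $\sigma d\le L\delta$,
\begin{equation}\label{noise}
\|W-1\|_p\le C_p\delta/d,\qquad\|\xi\|_p\le C_p\delta,\qquad \E e^{-\xi}\le C,\qquad\E e^{-\xi/2}\ge1/C .
\end{equation}

\begin{proof}[Proof of Lemma \ref{window}]
We work in the frame of $\wh\theta$. By \eqref{var}, \eqref{logdet} and \eqref{qform},
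\begin{equation}\label{qbound}
\|q(X)\|_2\le C\,D(\theta,\wh\theta)\quad\text{when }D(\theta,\wh\theta)\text{ is bounded.}
\end{equation}
Together with \eqref{noise}, this gives (i).

For (ii), we first show that for every $\eta>0$ there is $s>0$, independent of $d$, such that
\begin{equation}\label{smallball}
\Pp\bigl(|F(U)|<s\|F(U)\|_2\bigr)\le\eta/2
\end{equation}
for all polynomials $F$ of degree at most two. Generate $U$ by drawing $n\ge2$ independent uniform unit vectors, and then a uniform unit vector in their span $E$. Let $F_*$ be the maximum of $|F|$ on the unit sphere of $E$. By the Paley--Zygmund inequality, $F_*\ge\|F(U)\|_2/2$ except with probability $e^{-n/C}$.

Condition on $E$. On each great circle through a maximizer, $F$ is a trigonometric polynomial of degree at most two with supremum norm $F_*$. Its factorization into at most four linear factors shows that $|F|<2sF_*$ on a set of length at most $Cs^{1/4}$. The angle between $U$ and the maximizer is independent of the circle and has density at most $C\sqrt n$. The probability in \eqref{smallball} is thus at most $e^{-n/C}+C\sqrt n\,s^{1/4}$. We choose $n$, and then $s$.

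Suppose now that $\Pp(|y|\le T\delta)>\eta$. Outside an event of probability $\eta/2$, we have $W\ge\eta/4$ and $|\xi|\le C\delta$. For some such value of $W$, the conditional probability of $|y|\le T\delta$ exceeds $\eta/2$. By \eqref{smallball}, the polynomial
\[
y=W^2dU^T\Sigma U+2W\sqrt d\,m^T\Sigma^{1/2}U+|m|^2-d
\]
then has conditional $L^2$ norm at most $C\delta$. Its variance gives $\|\Sigma_0\|_F+|m|\le C\delta$. Its mean gives $|\tr\Sigma-d|\le C\delta$, because $|W^2-1|\tr\Sigma\le C|\xi|$. With \eqref{logdet}, we obtain $D(\theta,\wh\theta)\le C\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{start}}\label{proofstart}

Let $P'$ be the sampling law, let $\eta_0\le\alpha/2$, and let $k$ be heavy. The measure $\min(P',\pi_kP_k)$ has mass at least $\pi_k/2$. So $P'$ contains, with weight at least $\alpha/2$, a law bounded by $2P_k$. If a statistic has covariance at most $s^2I$ under $P_k$, then under this law its covariance is at most $2s^2I$, and its mean moves by at most $\sqrt2s$. List estimation therefore applies to $P_k$.

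Under $P_k$, $X$ has mean $m_k$ and bounded covariance. We obtain a bounded list containing some $\wh m$ with $|\wh m-m_k|\le C$. For each element of the list, we apply list estimation to $(X-\wh m)(X-\wh m)^T$, using new observations. For the correct $\wh m$, this matrix has mean
\[
\E[W^2]\Sigma_k+(m_k-\wh m)(m_k-\wh m)^T,
\]
which is within $C$ of $\Sigma_k$ in Frobenius norm. By \eqref{var}, its variance in any unit direction is at most $C+Cd\Var(W^2)\le C$. We symmetrize the estimates and clip their eigenvalues to $[1/\kappa,\kappa]$, which does not increase the error. This gives a bounded list of pairs containing, for every heavy $k$, one with
\begin{equation}\label{crude}
|\wh m-m_k|+\|\wh\Sigma-\Sigma_k\|_F\le C .
\end{equation}
So far, the only property of $W$ that we have used is $\|W-1\|_4\le C/\sqrt d$.

Finally, we apply the volume correction with every integer $|\ell|\le d\log\kappa+1$. The correct choice is within a constant $B_0$ of $\theta_k$ and belongs to $\Theta(\kappa_1)$ for a constant $\kappa_1$. Pairs outside this set are discarded.\qed

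\subsection{Proofs of Lemmas \ref{moments} to \ref{prune}}\label{proofiter}

\begin{proof}[Proof of Lemma \ref{moments}]
Let $\Psi=\langle a,H\rangle$ with $|a|=1$. Then $\E\Psi(g)=0$ and $\|\Psi(g)\|_2\le\sqrt{24}$. By \eqref{logdet}, \eqref{coupling} and \eqref{noise}, both $\|G-X'\|_p$ and $\|y-y'\|_p/\delta$ are at most $C_p/\sqrt d$. Taylor's formula and \eqref{poly} give $\|\Psi(X')\|_2\le C$ and $\|\Psi(G)-\Psi(X')\|_2\le C/\sqrt d$. The function $f_T$ is bounded and Lipschitz, uniformly in $\delta$. Hence $\E\langle a,V\rangle^2\le C_T$, and $\E\langle a,V\rangle$ is within $C_T/\sqrt d$ of
\begin{equation}\label{truncated}
\E\bigl[f_T(y'/\delta)\Psi(X')\bigr]=(\det\Sigma)^{-1/2}\,\E\bigl[e^{-\xi/2}Y^2\chi(Y/T)\Psi(g)\bigr],\qquad Y=\frac{q(g)+\xi}\delta,
\end{equation}
where the equality is \eqref{key}.

Put $\omega=(\det\Sigma)^{-1/2}\E e^{-\xi/2}$, $\bar\xi=\E[\xi e^{-\xi/2}]/\E e^{-\xi/2}$ and $p=(q+\bar\xi)/\delta$. This polynomial has the form \eqref{quadratic}, with the stated $A$ and $b$ and with
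\[
c=\bigl(\tr(I-\Sigma^{-1})-m^T\Sigma^{-1}m+\bar\xi\bigr)/\delta .
\]
The bounds on $A,b,c,\omega$ follow from \eqref{logdet} and \eqref{noise}. In particular, all moments of $Y$ are bounded. Since $|1-\chi(Y/T)|\le|Y|/T$, H\"older's inequality shows that removing $\chi$ changes \eqref{truncated} by at most $C/T$. Integrating over $\xi$ then gives $\omega\,\E[(p(g)^2+\text{constant})\Psi(g)]$, and the constant contributes zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sos}]
Write $(\Gamma_2,\Gamma_4)$ for the exact tensors and $(\wh\Gamma_2,\wh\Gamma_4)$ for their approximations, with $\eta\le1$. Their norms are bounded by a constant; on a larger input, we return the empty list. Differentiating $p_k^2$ gives, for a vector $v$ and a symmetric matrix $Z$,
\begin{align}
\Gamma_2(v,v)&=\sum_kw_k\bigl(8|A_kv|^2+2(b_k^Tv)^2+4c_k\,v^TA_kv\bigr),\label{g2}\\
\Gamma_4(Z,Z)&=8\sum_kw_k\bigl(\langle A_k,Z\rangle^2+2\tr(A_kZA_kZ)\bigr).\label{g4}
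\end{align}
In the rest of the proof, $C$ does not depend on $\eta$ until $\eta$ is chosen.

View $\wh\Gamma_2$ as a $d\times d$ matrix and $\wh\Gamma_4$ as a $d\times d^3$ matrix. Let $E$ be spanned by their left singular vectors with singular value above $\eta$. Then $\dim E\le C/\eta^2$. For a unit vector $v\perp E$, both $|\Gamma_2(v,v)|$ and $|\Gamma_4(vv^T,vv^T)|$ are at most $2\eta$. By \eqref{g4}, $24\sum_kw_k(v^TA_kv)^2\le2\eta$. The Cauchy--Schwarz inequality then controls the last term of \eqref{g2}, and
\begin{equation}\label{outside}
\sum_kw_k\bigl(|A_kv|^2+(b_k^Tv)^2\bigr)\le C\sqrt\eta .
\end{equation}
If $\Pi$ is the orthogonal projection on $E$, it follows that $\sqrt{w_k}\,\|A_k-\Pi A_k\Pi\|_{\rm op}\le C\eta^{1/4}$.

Now view $\wh\Gamma_4$ as a $d^2\times d^2$ matrix. Let $\mathcal A$ be spanned by the symmetric matrices supported on $E$, and by the symmetric parts of the left singular vectors with singular value above $\eta$. Then $\dim\mathcal A\le C/\eta^4$. Let $Z\perp\mathcal A$ be symmetric, with $\|Z\|_F=1$. We have $|\Gamma_4(Z,Z)|\le2\eta$ and $\Pi Z\Pi=0$. The trace in \eqref{g4} therefore vanishes if $A_k$ is replaced by $\Pi A_k\Pi$, so that
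\[
w_k|\tr(A_kZA_kZ)|\le Cw_k\|A_k-\Pi A_k\Pi\|_{\rm op}\le C\eta^{1/4}.
\]
Thus $\sum_kw_k\langle A_k,Z\rangle^2\le C\eta^{1/4}$. With \eqref{outside}, this shows that $(A_k,b_k)$ is within $C\eta^{1/8}$ of $\mathcal A\times E$ whenever $w_k\ge1/B$. We choose $\eta$ to make this at most $\eps/2$, and return an $\eps/2$-net of the ball of radius $B$ in $\mathcal A\times E$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{refine}]
We work in the frame of $\wh\theta$ and put $D_k=D(\theta_k,(0,I))/\delta$. The components to be recovered have $D_k\le R_0=\kappa_1B$.

\emph{Choice of constants.} Given $R\ge R_0$, we make the following choices in order. We take $\eta$ from Lemma \ref{sos}, for a small accuracy $\eps'$ and for a bound that covers the coefficients in Lemma \ref{moments}, the weights $w_k=\pi_k\omega_k$, and their inverses for heavy $k$. We take $T$ and then $d_0$ so that the error in Lemma \ref{moments} is at most $\eta/2$ for $d\ge d_0$. We take $\eta'$ so that robust mean estimation, with covariance $C_TI$ and contamination $2\eta'$, has error at most $\eta/2$. Finally, by Lemma \ref{window}, we take $R^+>R$ so that $D_k>R^+$ implies $P_k(|y|\le2T\delta)\le\eta'$.

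Set $R_{i+1}=R_i^+$. One of the $K+1$ intervals $(R_i,R_{i+1}]$, $0\le i\le K$, contains no $D_k$. We run the procedure below for every $i$ and merge the lists, with $\eta_0$ smaller than all the corresponding $\eta'$. It suffices to analyze a value $R=R_i$ whose interval is empty.

\emph{Estimation.} Call $k$ near if $D_k\le R$, and suppose that $d\ge d_0$. For an observation from $P$, let $V^*=V$ if its component is near, and $V^*=0$ otherwise. Every other component gives $V=0$ except with probability $\eta'$. The law of the observed $V$ is therefore within $2\eta'$ of the law of $V^*$. By Lemma \ref{moments}, $V^*$ has covariance at most $C_TI$, and its mean is within $\eta/2$ of
\[
\sum_{k\text{ near}}\pi_k\omega_k\,\E[p_k(g)^2H(g)].
\]
Robust mean estimation in dimension $d^2+d^4$ gives this sum within $\eta$. Lemma \ref{sos} then gives a bounded list containing, for each heavy near $k$, a pair $(\wh A,\wh b)$ within $\eps'$ of $(A_k,b_k)$. If $d<d_0$, an $\eps'$-net of all admissible pairs is already such a list.

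\emph{Return to the parameters.} Put $\widetilde\Sigma=(I-\delta\wh A)^{-1}$ and $\widetilde m=\delta\widetilde\Sigma\wh b/2$, whenever $I-\delta\wh A$ is positive definite. For the correct pair, these are within $C\eps'\delta$ of $\Sigma_k$ and $m_k$, where $C$ depends only on $\kappa_1$ and $R_0$. We apply the volume correction for all $\ell$ in a grid of mesh $\eps'\delta$ in $[-R_0\delta,R_0\delta]$, return to the original frame, and discard the pairs outside $\Theta(\kappa_1)$. For $\eps'$ small enough, the correct pair is kept and is within $\eps\delta$ of $\theta_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{prune}]
By Lemma \ref{window}(i), choose $T$ so that $P_k(|y|\le T\delta)\ge3/4$ for any candidate within $B\delta$ of $\theta_k$. Keep the candidates for which this event has empirical frequency at least $\alpha/2$. If $\eta_0\le\alpha/8$, Hoeffding's inequality shows that, with probability $1-\nu$, all frequencies are within $\alpha/4$ of the probabilities under $P$. Then every candidate within $B\delta$ of a heavy component is kept. For each kept candidate, some component gives the event probability at least $\alpha/4$. By Lemma \ref{window}(ii), the candidate is within $R\delta$ of that component, for a constant $R$.

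Select greedily a maximal family of kept candidates at mutual distances above $2R\delta$. It has at most one element within $R\delta$ of each $\theta_k$, and hence at most $K$ elements. The claim holds with $B_1=B+2R$.
\end{proof}

\subsection{Proofs of Theorems \ref{surfaces} and \ref{densitythm}}\label{proofthm}

\begin{proof}[Proof of Theorem \ref{surfaces}]
Let $\delta_j=2^j\delta$, and let $j_0$ be such that $1/2<\delta_{j_0}\le1$. The hypothesis on the thicknesses holds at each scale $\delta_0,\dots,\delta_{j_0}$. Lemma \ref{start} covers the heavy components within $B\delta_{j_0}$, where $B=2B_0$. Given a list that covers them within $B\delta_j$, Lemma \ref{prune} leaves at most $K$ candidates that cover them within $B_1\delta_j$. If $j=0$, we return these. Otherwise we apply Lemma \ref{refine} to each candidate, with parameters $B_1$ and $1/2$. The new list has bounded size and covers the heavy components within $\delta_{j-1}\le B\delta_{j-1}$. There are $O(t)$ calls in all. We use new observations for each, with $\nu=1/(Ct)$, and conclude by a union bound.
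\end{proof}

\begin{proof}[Proof of Theorem \ref{densitythm}]
We first compare two shells of the same thickness $\sigma$ whose parameters satisfy $D(\theta,\wh\theta)\le\eps'\min(1,\sigma d)$. In the frame of $\wh\theta$, put $u=(|X|/\sqrt d-W)/\sigma$. The logarithm of the ratio of their densities at $X$ is
\begin{equation}\label{loglik}
\ell=-\tfrac12\log\det\Sigma+u\zeta+\tfrac12u^2,\qquad\text{where }|u|\le\frac{|q(X)|}{\sigma dW}.
\end{equation}
By \eqref{qbound} and Lemma \ref{radial}, $\ell$ tends to zero in probability as $\eps'\to0$, uniformly in the other parameters. So does the total variation distance, which is at most $\E\min(1,|\ell|)$. Next, replacing $\sigma$ by $\wh\sigma$ multiplies the density of $W$ by $\exp(-\zeta^2(\sigma^2/\wh\sigma^2-1)/2)$, up to normalization. For $\sigma d\le L$, Lemma \ref{radial} shows that this factor tends to $1$ in $L^1$, uniformly, as $\wh\sigma/\sigma\to1$.

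Apply Theorem \ref{surfaces} with $\delta=\sigma d/L$ and with $\alpha$ a small multiple of $\eps/K$. Then apply Lemma \ref{refine}, with accuracy $\eps'/\kappa$, to each returned ellipsoid. Since $\min(1,\sigma_kd)\ge\delta/\kappa$, the comparison above applies to every heavy component. Form all mixtures of at most $K$ shells with ellipsoids from the resulting list, and with weights and ratios $\wh\sigma_k/\sigma\in[1/\kappa,1]$ on fine fixed grids. Their number is bounded, and one of them is within a small multiple of $\eps$ of $P$. Minimum distance selection completes the proof, once $\eta_0$ is also a small multiple of $\eps$.
\end{proof}

\section{Proof of Theorem \ref{moderate}}\label{proofmoderate}

Put $L=\sigma d$. In this appendix, constants do not depend on $L$. After fixing them, we take $L$ large and $d$ above a large power of $L$. A quantity is \emph{negligible} if it is at most $L^C/\sqrt d+C_nL^{-n}$ for every $n$. Lemma \ref{radial} gives $\|W-1\|_p\le C_pL^2/d$ and $\|\xi\|_p\le C_pL^2$. In particular, \eqref{coupling}, \eqref{qbound} and \eqref{crude} remain valid.

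\paragraph{Starting values.} Take the bounded list in \eqref{crude} and $C$ new observations. For each pair $\wh\theta$, each of these observations $x$ and each integer $|j|\le L^3$, rescale $\wh\Sigma$ so that $Q_{\wh\theta}(x)=d+j$. Discard the results outside $\Theta(2\kappa)$. Suppose that the pair satisfies \eqref{crude} and that $x$ comes from $P_k$. In the frame of the pair, $\tr\Sigma_k=d+O(\sqrt d)$ and, with high probability, $|x|^2=\tr\Sigma_k+O(L^2)$. For one value of $j$, the rescaled frame therefore has $\tr(\Sigma_k-I)=O(1)$. The scale factor is then $1+O(d^{-1/2})$, so \eqref{logdet} gives $D(\wh\theta,\theta_k)\le C$.

By trying $L^C$ tuples, we may thus assume that we know $\wh\theta_k$ with $D(\wh\theta_k,\theta_k)\le C$ for all $k$. We shall compute a bounded list containing a pair within $\eps'$ of $\theta_1$. In the frame of $\wh\theta_1$, define the known numbers
\[
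r_k=1+|\wh m_k|+\|\wh\Sigma_k-I\|_F,\qquad y_k=\tr(\wh\Sigma_k-I)+|\wh m_k|^2 .
\]
Under $P_k$, the variable $s=q_k(X')$ has mean $\tr(\Sigma_k-I)+|m_k|^2$. By \eqref{logdet},
\[
\tr(\Sigma_k-\wh\Sigma_k)=\tr(\wh\Sigma_k^{-1}\Sigma_k-I)+\langle I-\wh\Sigma_k^{-1},\Sigma_k-\wh\Sigma_k\rangle=O(r_k).
\]
The variance of $s$ is $O(r_k^2)$, so hypercontractivity gives $\|s-y_k\|_p\le Cpr_k$ for $p\ge1$.

Let $R\ge1$, and let $R^+$ be sufficiently large in terms of $R$. Iterating $R\mapsto R^+$ at most $2K+1$ times, we may assume that none of the numbers $r_k,|y_k|$ lies in $(R,R^+]$. Call $k$ near if both are at most $R$. The first component is near.

\paragraph{A polynomial weight.} For near $k$, we use \eqref{truncated} with $\delta=1$ and with $\xi$ replaced by $0$. It shows that $\E[f_T(s)H(X')]$ is within $C/T$ of $\omega_k\E[q_k(g)^2H(g)]$, where $\omega_k=(\det\Sigma_k)^{-1/2}$. Take $\eta$ from Lemma \ref{sos}, and then $T$ large.

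Bernstein's weighted approximation theorem \cite{Lub} states that, for $b>0$, every continuous function with compact support is a limit of polynomials in the norm $\sup_u|f(u)|e^{-b|u|}$. For near components, $s$ has a uniformly bounded exponential moment. By \eqref{poly}, there is therefore a fixed polynomial $F_0$, independent of $R^+$, such that
\begin{equation}\label{F0}
\bigl|\E[F_0(s)H(X')]-\omega_k\E[q_k(g)^2H(g)]\bigr|\le\eta/4\qquad(k\text{ near}).
\end{equation}
Define
\[
F(u)=F_0(u)\prod_{k:\,|y_k|>R^+}(1-u/y_k)^{n_k}.
\]
The factors are ordered by increasing $|y_k|$, and $n_k$ exceeds by one the total degree of the preceding factors, including $F_0$. The degree of $F$ is bounded independently of $R^+$. As $R^+\to\infty$, the coefficients of $F-F_0$ tend to zero. If $|y_k|>R^+$, the coefficients of $u\mapsto F(y_k+u)$ are $O(1/|y_k|)$. Indeed, the preceding factors contribute $O(|y_k|^{n_k-1})$, the $k$th factor is $(-u/y_k)^{n_k}$, and the later factors have bounded coefficients. In particular, $F(y_k+\cdot)$ has bounded coefficients for every $k$.

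The law of $\xi$ is known and common to all components. Solving a triangular system gives a polynomial $\widetilde F$, with coefficients at most $L^C$, such that $\E\widetilde F(u+\xi)=F(u)$ for all $u$.

\paragraph{Two cutoffs.} For each $k$ with $r_k>R^+$, put
\[
t_k(x)=\frac{\wh m_k^Tx}{|\wh m_k|}\quad\text{if }|\wh m_k|\ge r_k^{1/4},\qquad
t_k(x)=\frac{\langle xx^T-I,\wh\Sigma_k-I\rangle}{\|\wh\Sigma_k-I\|_F}\quad\text{otherwise.}
\]
Let $J(x)=\prod_k\chi(4t_k(x)/r_k^{1/4})$, the product being over these $k$. Under $P_k$, \eqref{var} gives $t_k(X)=|\wh m_k|+O(1)$ in the first case and $t_k(X)=r_k+O(\sqrt{r_k})$ in the second, in every $L^p$. Thus
\begin{equation}\label{filter}
P_k(J(X)\ne0)\le C_nr_k^{-n}\quad\text{for all }n,\qquad\text{if }r_k>R^+ .
\end{equation}
If $r_k\le R$, all the $t_l(X)$ are bounded in $L^2(P_k)$, so $P_k(J(X)\ne1)\to0$ as $R^+\to\infty$. Both facts also hold for the vector $X^\circ$ obtained from $X$ by setting $W=1$.

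Choose $y_*\in\{10^jL^3:0\le j\le K\}$ so that no $|y_k|$ lies in $(y_*/3,3y_*)$. Our statistic is now
\[
V=J(X)\,\mathbf 1_{\{|y|\le y_*\}}\,\widetilde F(y)\,H(G).
\]

\paragraph{Its mean.} Let $\Psi=\langle a,H\rangle$ with $|a|=1$, and consider one component $k$. By \eqref{coupling} and \eqref{poly}, $\|\Psi(G)\|_p\le C_pr_k^8$. Also $|\widetilde F|\le L^C$ on $[-y_*,y_*]$. If $r_k>L$, then $\E\langle a,V\rangle^2$ is negligible by \eqref{filter}.

If $r_k\le L$, then $\E\langle a,V\rangle^2\le L^C$, and \eqref{coupling} gives $\|y-y_k\|_p\le C_pL^2$. The indicator in $V$ is therefore constant except with probability $C_nL^{-n}$. If $|y_k|\ge3y_*$, the constant is zero and the contribution is negligible. If $|y_k|\le y_*/3$, we may drop the indicator. In that case the errors in \eqref{coupling} are negligible. So are the differences $t_l(X)-t_l(X^\circ)$ in $L^p$, since $\|X-X^\circ\|_p\le C_pL^2/\sqrt d$ and $\|\nabla t_l(X^\circ)\|_p\le C_pL$. Up to a negligible error, $\E\langle a,V\rangle$ thus equals
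\[
\E\bigl[J(X^\circ)\widetilde F(s+\xi)\Psi(X')\bigr]=\E\bigl[J(X^\circ)F(s)\Psi(X')\bigr],
\]
because $\xi$ is independent of $(X^\circ,X')$.

We examine the last expression as $R^+\to\infty$. If $r_k>R^+$, it is at most $C_nr_k^{\deg F+4-n/2}$ by \eqref{filter}, and tends to zero. If $r_k\le R$ and $|y_k|>R^+$, it tends to zero with the coefficients of $F(y_k+\cdot)$. If $k$ is near, its difference with $\E[F_0(s)\Psi(X')]$ tends to zero. All these limits are uniform. By \eqref{F0}, we can therefore fix $R^+$ so that $\E_PV$ is within $\eta/2$ of $\sum_{k\text{ near}}\pi_k\omega_k\E[q_k(g)^2H(g)]$.

\paragraph{End of the proof.} The average of $L^Cd^4$ copies of $V$ estimates this sum within $\eta$, with any prescribed constant probability. Lemma \ref{sos} and the last step of the proof of Lemma \ref{refine} give the required list. Doing this for every component and every tuple yields $L^C$ pairs that cover all the $\theta_k$ within $\eps'$. In \eqref{loglik}, we now have $u=O(\eps'/L)$ and $\zeta=O(L)$ in probability. The corresponding shells are thus close in total variation, uniformly in $L$. Minimum distance selection among the $L^C$ mixtures with weights on a fixed grid concludes the proof.\qed

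\section{Proof of Theorem \ref{lower}}\label{prooflower}

Constants depend only on $M$. We construct a mixture $P_v$ with a hidden axis $v$, whose spherical harmonics of degrees $1,\dots,M-1$ almost vanish at all typical radii.

\paragraph{The components.} Let $W_*>1$ solve $W_*(W_*-1)=\sigma^2d$, and put $\lambda=1-1/W_*$ and $\Lambda=\sqrt{\lambda d}$. Since $\lambda/(1-\lambda)^2=\sigma^2d$, $\Lambda$ is comparable to $\min(\sigma d,\sqrt d)$. All limits below are taken as $\Lambda\to\infty$, uniformly in $\lambda$; note that $d\ge\Lambda^2$.

Divide the data by $W_*$. Write $x=\sqrt d\,ru$ with $|u|=1$, and set $r=1+\lambda h$ and $z=\sqrt d\,u^Tv$, where $|v|=1$. The shell $P_\circ$ with parameter $(0,I)$ has density proportional to
\[
\exp\Bigl(-\frac d{2\lambda}(r-1+\lambda)^2\Bigr)=\exp\bigl(-\Lambda^2(1+h)^2/2\bigr).
\]
Under $P_\circ$, the log-density of $h$ has derivative $-\lambda$ at $0$ and second derivative at most $-\Lambda^2$. Its mode is within $1/d$ of $0$ and, as in Lemma \ref{radial},
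\begin{equation}\label{hmoment}
\E_\circ|h|^M\le C\Lambda^{-M}.
\end{equation}

For bounded real numbers $m,c$, consider the image of $P_\circ$ under
\begin{equation}\label{map}
x\mapsto mv+(1-c/2d)^{-1}(I-vv^T/2)^{1/2}x .
\end{equation}
This is a shell of thickness $\sigma$, whose parameter lies in $\Theta(3)$ for large $d$. Its unnormalized density is obtained by replacing $r$ by $r+\Delta/d$, where
\[
\Delta=dr\bigl((1-c/2d)\sqrt{1+p/d}-1\bigr),\qquad p=2(z-m/r)^2-z^2 .
\]
Its density with respect to $P_\circ$ is therefore $\sqrt2(1-c/2d)^d\,\psi$, with
\[
\psi(h,z;m,c)=\exp\Bigl(-(1+h)\Delta-\frac{\Delta^2}{2\Lambda^2}\Bigr).
\]

For real $|z|\le\sqrt d$, this function is analytic in the complex disc $|h|\le1/4$. It is also uniformly bounded there. Indeed,
\[
\Delta=\frac{rz^2}{1+\sqrt{1+z^2/d}}+O(1+|z|),
\]
and $(1+h)r$ and $r^2$ have real parts bounded below by a positive constant. The real parts of $(1+h)\Delta$ and $\Delta^2$ are thus bounded below. With $b=(1+h)r$ and $a=(1+h)/r$, we have $\psi-\psi^\infty\to0$, uniformly on the disc and for bounded $z$, where
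\[
\psi^\infty=\exp\bigl(-bz^2/2+2bzm/r-am^2+bc/2\bigr)
\]
is also bounded.

Let $Y_j$ be the orthonormal polynomials for the law of $z$ when $u$ is uniform, and put $\Phi_j(h;m,c)=\E_z[\psi Y_j(z)]$. Define $\Phi_j^\infty$ in the same way from $\psi^\infty$, the standard normal law and the normalized Hermite polynomials. The law of $z$ converges to the normal law, together with all its moments. Hence $\Phi_j-\Phi_j^\infty\to0$ uniformly on the disc, for each fixed $j$. The same holds for the Taylor coefficients at $0$.

\paragraph{Cancellation in the limit.} A Gaussian integral gives, for small real $h$,
\[
\int_\R e^{-am^2}\psi^\infty(h,z;m,0)\,dm=\sqrt{\pi/(2a)},
\]
which does not depend on $z$. So $\int e^{-am^2}\Phi_j^\infty(h;m,0)\,dm=0$ for $j\ge1$. Integrating in $z$ instead shows that
\[
e^{-(a-1)m^2}\Phi_j^\infty(h;m,0)=\exp\Bigl(\Bigl(1-\frac{2a}{1+b}\Bigr)m^2\Bigr)S_j(h;m),
\]
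where $S_j$ is a polynomial of degree exactly $j$ in $m$, with coefficients analytic in $h$. The exponent vanishes at $h=0$. The coefficient of $h^n$ is therefore a polynomial in $m$ of degree at most $j+2n$. By dominated convergence, its integral against $e^{-m^2}dm$ is zero. Gauss--Hermite quadrature with $2M$ nodes $m_i$ and weights $u_i>0$ is exact up to degree $4M-1$. Hence
\begin{equation}\label{quadrature}
\sum_iu_i\,e^{-(a-1)m_i^2}\Phi_j^\infty(h;m_i,0)=O(h^M),\qquad1\le j<M .
\end{equation}

The coefficients in this sum depend on $h$. We reproduce this dependence by using shells of several sizes. Put $c_l=2Tl$ for $0\le l<M$, and $s=e^{T(b-1)}$. Then
\[
\Phi_j^\infty(h;m,c_l)=e^{Tl}s^l\,\Phi_j^\infty(h;m,0).
\]
Since $b'(0)=1+\lambda$, the variable $s$ is a local coordinate at $h=0$, and $h$ is an analytic function of $(\log s)/T$. As $T\to\infty$, the function $e^{-(a-1)m_i^2}$ therefore tends to $1$ on $|s-1|\le1/2$, uniformly in $\lambda\in[0,1]$. Write the Taylor polynomial of degree $M-1$ at $s=1$ of
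\[
(1+s+\dots+s^{M-1})\,e^{-(a-1)m_i^2}
\]
as $\sum_l\gamma_{il}s^l$. We fix $T$ so large that all $\gamma_{il}$ lie in $[1/2,2]$. By \eqref{quadrature}, the positive weights $w_{il}^\infty=u_i\gamma_{il}e^{-Tl}$ satisfy
\[
\sum_{i,l}w_{il}^\infty\,[h^n]\Phi_j^\infty(h;m_i,c_l)=0,\qquad0\le n<M,\quad1\le j<M,
\]
where $[h^n]$ denotes the coefficient of $h^n$.

\paragraph{Exact cancellation.} The rows of this linear system are independent. Suppose that a nonzero combination of them vanishes, with coefficients $\ell_{nj}$. Let $n_0$ be the largest $n$ for which some $\ell_{nj}\ne0$. Some polynomial in $s$ of degree below $M$ equals $h^{n_0}+O(h^M)$. Combining the columns accordingly gives $\sum_j\ell_{n_0j}S_j(0;m_i)=0$ at all $2M$ nodes. This is impossible, because the $S_j(0;\cdot)$ have distinct degrees below $M$.

By continuity, the smallest singular value of the system is bounded below for $\lambda\in[0,1]$. For large $\Lambda$, the system with $\Phi_j$ in place of $\Phi_j^\infty$ thus has a solution $w=w^\infty+o(1)$. Put $A_j(h)=\sum_{i,l}w_{il}\Phi_j(h;m_i,c_l)$. The bound on $\psi$ and Schwarz's lemma give, for $|h|\le1/4$,
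\begin{equation}\label{harmonics}
|A_j(h)|\le C\quad(j\ge0),\qquad|A_j(h)|\le C|h|^M\quad(1\le j<M).
\end{equation}
Let $P_v$ have density proportional to $\sum_{i,l}w_{il}\psi(h,z;m_i,c_l)$ with respect to $P_\circ$. It is a mixture of $2M^2$ shells, with weights proportional to $w_{il}(1-c_l/2d)^{-d}$. These weights and the normalizing constant are bounded above and below.

\paragraph{One query.} When $|h|\le1/8$, the map \eqref{map} changes $|x|^2$ by $O(1+z^2)$, and hence changes $h$ by $O((1+z^2)/\Lambda^2)$. By \eqref{hmoment} and the bounded moments of $z$, we get $P_v(|h|>1/4)\le C\Lambda^{-M}$.

Let $|\varphi|\le1$. Let $\varphi_{h,j}$ be the projection of $u\mapsto\varphi(\sqrt d\,ru)$ on the spherical harmonics of degree $j$, and let $N_j$ be the dimension of that space. The Funk--Hecke formula gives
\[
\E_u\Bigl[\varphi(\sqrt d\,ru)\sum_{i,l}w_{il}\psi(h,z;m_i,c_l)\Bigr]=\sum_{j\ge0}A_j(h)N_j^{-1/2}\varphi_{h,j}(v).
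\]
Take $v$ uniform on the sphere. The term $j=0$ does not depend on $v$. The other terms are orthogonal, $\sum_j\|\varphi_{h,j}\|_2^2\le1$, and $N_j\ge d^M/C$ for $j\ge M$. By \eqref{harmonics}, their sum has $L^2$ norm at most $C(|h|^M+d^{-M/2})$. Integrating over $|h|\le1/4$ with \eqref{hmoment}, we obtain
\begin{equation}\label{query}
\Var_v\bigl(\E_{P_v}\varphi\bigr)\le C\Lambda^{-2M}.
\end{equation}

\paragraph{End of the proof.} Under $P_v$, the law of $v^TX$ approaches a mixture of the laws $\mathcal N(m_i,1/2)$. Under $P_{v'}$ with $|v^Tv'|\le d^{-1/4}$, it tends to $\mathcal N(0,1)$. Choose $t_0$ so that each $\mathcal N(m_i,1/2)$ gives $(t_0,\infty)$ at most half its standard normal mass, and let $\eps$ be one eighth of that mass. For large $\Lambda$, the laws $P_v$ and $P_{v'}$ are then more than $2\eps$ apart. By Markov's inequality for $(v^Tv')^2$, a fixed law is within $\eps$ of $P_v$ only for a set of $v$ of measure at most $d^{-1/2}$.

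Fix the internal randomness of an algorithm that makes $N$ queries. Run it with each query answered by the average of $\E_{P_v}\varphi$ over $v$. Its queries and its output then do not depend on $v$. By \eqref{query} and Chebyshev's inequality, all these answers are valid for $P_v$, except for a set of $v$ of measure at most $CN\Lambda^{-2M}/\tau^2$. Against an oracle that gives these answers whenever they are valid, the average probability of success is at most
\[
CN\Lambda^{-2M}/\tau^2+d^{-1/2}.
\]
This must be at least $2/3$, which gives $N/\tau^2\ge\Lambda^{2M}/C$.\qed

\end{document}
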